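# Minimax Rates from a Single Observation of the Dirichlet and the Multivariate Gamma Distributions with Bounded Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The score-adjusted estimators of the Dirichlet concentration and of the Multivariate Gamma scale pool information across the $k$ coordinates, but they need at least two observations. This study determines what can be achieved with one. When the shape parameters are unknown and lie in a known interval $[a,b]$, $0<a<b<\infty$, the minimax relative error at any fixed confidence level above $1/2$ has, in both families, the exact order

$$k^{-\frac1{2\kappa}}\,(\log k)^{-\frac12-\frac a{4\kappa}},\qquad k\to\infty .$$

The number $\kappa>1$ is the expected number of jumps of a planar Brownian motion that starts at $a$, jumps one unit to the right whenever it is in $[a,b]$, and stops on the line $\operatorname{Re}z=a/2$. It lies between two explicit elliptic integrals, and $\kappa=\pi b/2+O(1)$ as $b\to\infty$ with $a$ fixed. The rate is attained through a single moment inequality, and in the Multivariate Gamma family by a Dirichlet-based estimator.

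*Keywords:* Dirichlet, Multivariate Gamma, Minimax rate, Incidental parameters, Method of moments, Green potential

## 1 Introduction

### 1.1 Study Domain

This study concerns the estimation of a parameter shared by many coordinates, each of which also has an unknown shape $\alpha_i$. In the Multivariate Gamma distribution $\mathcal{MG}_k(\boldsymbol\alpha,\beta)$ of Mathai and Moschopoulos (1992), the shared parameter is the scale $\beta$. In the Dirichlet distribution $\mathcal D_k(\boldsymbol\alpha)$, it is the concentration $\alpha_0=\sum_i\alpha_i$.

Oikonomidis and Trevezas (2023) constructed score-adjusted moment estimators (SAME) for both families, and observed that these benefit from a large dimension because they combine all the coordinates. It is natural to ask how far dimension can replace sample size. For shapes in a fixed interval, $N=2$ observations already let the bias-corrected SAME estimate $\beta$ at the rate $k^{-1/2}$. For $N=1$, every sample covariance vanishes, the SAME is undefined, and the unrestricted likelihood is unbounded. This is an incidental parameter problem in the sense of Neyman and Scott (1948), without any replication.

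### 1.2 State of the Art

The SAME originates in the work of Wiens et al. (2003), Ye and Chen (2017) and Tamae et al. (2020). Besides extending it, Oikonomidis and Trevezas (2023) introduced the class of *Dirichlet-based* estimators, which estimate the shapes from the normalized increments of a Multivariate Gamma sample and then recover $\beta$ from the totals. Chang et al. (2023) and Jang et al. (2023) reached asymptotic efficiency through one-step corrections, and Oikonomidis and Trevezas (2026) compared the SAME with pooled moment estimators. All of these methods rely on replication.

Without replication, the closest result concerns the Gaussian family. For $k$ normal variables with unknown bounded means, Kotekal (2024) proved that the minimax error for their common variance has order $\log\log k/\log k$. Logarithmic rates also occur in the related deconvolution problems of Butucea and Matias (2005) and Kim and Sen (2026).

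In the Gamma family, mixtures over integer shapes with a common scale are an established model (Venturini et al., 2008). A classical identity writes a Gamma distribution as a mixture of Gamma distributions with a smaller scale and shapes raised by integers (see Moschopoulos, 1985). Ho and Nguyen (2016) found that finite Gamma mixtures are weakly identifiable when two components have equal scales and shapes one unit apart. The same unit shift drives the present results. We know of no earlier rate for the common scale when the shapes vary freely over an interval.

### 1.3 Study Innovation

For one observation with shapes in a known interval $[a,b]$, this study finds the minimax rate for $\alpha_0$ and for $\beta$ up to constant factors (Theorem 4.4). In contrast to the Gaussian case, the rate is polynomial. It is nevertheless slower than $k^{-1/2}$, however short the interval. The optimal estimator requires a one-dimensional search and uses a moment function with $O(\log k)$ terms. No continuous function of a fixed finite set of coordinate averages is even consistent for $\beta$ (Proposition 4.5).

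Several tools are borrowed. The duality between estimators and pairs of mixtures goes back to Le Cam (1973) and Donoho and Liu (1991), and Polyanskiy et al. (2017) and Polyanskiy and Wu (2019) combined it with complex analysis. Blaschke products appear as Mellin transforms in the theory of Müntz polynomials (Borwein and Erdélyi, 1995). Placing zeros at the quantiles of a measure is standard in weighted approximation (Saff and Totik, 1997). The new element is a boundary value problem with a unit shift, whose solution governs both the upper and the lower bound.

## 2 Foundations

Fix $0<a<b<\infty$ and write $I=[a,b]$. The Gamma distribution with shape $\alpha$ and scale $\beta$ is denoted by $\mathcal G(\alpha,\beta)$. Positive constants $c,C$ may change from line to line. They depend only on $a$, $b$ and, where it appears, the error probability $\gamma$. The standard facts used about subharmonic functions can be found in Ransford (1995).

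### 2.1 Parameter Estimation

**Definition 2.1.** Let $\gamma\in(0,1/2)$. An estimator $\hat\theta$ of a positive parameter $\theta$ has *accuracy* $\varepsilon$ if
$$\mathbb P\big(|\log(\hat\theta/\theta)|>\varepsilon\big)\le\gamma$$
for all $\boldsymbol\alpha\in I^k$ and, in the Multivariate Gamma family, all $\beta>0$. The infimum of the attainable accuracies is denoted by $\varepsilon_k^{D}$ for $\theta=\alpha_0$ and one observation of $\mathcal D_k(\boldsymbol\alpha)$, and by $\varepsilon_k^{MG}$ for $\theta=\beta$ and one observation of $\mathcal{MG}_k(\boldsymbol\alpha,\beta)$.

### 2.2 The Shift Potential

Let $\mathbb H=\{z\in\mathbb C:\operatorname{Re}z>a/2\}$ and $\Omega=\mathbb H\setminus I$. Points of $\mathbb H$ are written $z=a/2+\xi+iy$. For $t,x\in I$, set
$$q_t(z)=\frac{z-t}{z+t-a},\qquad J(x)=\lfloor b-x\rfloor+1 .$$
The function $q_t$ maps $\mathbb H$ onto the unit disc, and $J(x)$ is the least integer with $x+J(x)>b$.

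**Lemma 2.2.** There is a unique function $U$, continuous on $\overline{\mathbb H}\cup\{\infty\}$, harmonic in $\Omega$ and zero on $\partial\mathbb H\cup\{\infty\}$, such that
$$U(x)=1+U(x+1),\qquad x\in I. \tag{1}$$
With $\kappa:=U(a)$ and $D(z):=1+U(z+1)-U(z)$, it has the following properties.

(i) $U(z)=-\int\log|q_t(z)|\,\rho(dt)$, where $\rho$ is a finite positive measure with support $I$ and no atoms.

(ii) $D>0$ on $\Omega$, and $D(x+iy)\ge cy$ for $x\in I$, $0<y\le1$. In particular, $U(z)\le j+U(z+j)$ on $\mathbb H$ for every integer $j\ge1$.

(iii) $0\le U\le\kappa$, and $\kappa>\lfloor b-a\rfloor+1$.

(iv) $\dfrac{c\,\xi}{1+\xi^2+y^2}\le U(z)\le\min\Big\{\dfrac{2\kappa\xi}{a},\dfrac C\xi\Big\}$.

**Proposition 2.3.** For $s>a$, let
$$K(a,s)=\int_0^{\pi/2}\sqrt{s(s-a)+\tfrac{a^2}{4}\cos^2\theta}\;d\theta-\frac a2 .$$
Then $K(a,b)\le\kappa\le K(a,b+1)$. In particular,
$$\frac\pi2\sqrt{b(b-a)}-\frac a2\ \le\ \kappa\ \le\ \frac\pi2\sqrt{(b+1)(b+1-a)} .$$

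Both proofs are given in the Appendix, together with the Brownian description of $\kappa$.

The two bounds will be expressed through a large tuning parameter $\ell$. Define
$$\delta_\ell=\frac{e^{-\ell}}{\sqrt\ell},\qquad \sigma_\ell=\ell^{a/4}e^{-\kappa\ell},\qquad r_k=k^{-\frac1{2\kappa}}(\log k)^{-\frac12-\frac a{4\kappa}} .$$
For a fixed $\lambda>0$ and large $k$, the largest solution $\ell$ of $\sigma_\ell=\lambda/\sqrt k$ satisfies
$$\ell\asymp\log k,\qquad\delta_\ell\asymp r_k . \tag{2}$$
Since $\kappa>1$, we also have $k^{-1/2}=o(r_k)$.

## 3 Dirichlet Distribution

### 3.1 Distribution Overview

**Definition 3.1.** Let $Y_i\sim\mathcal G(\alpha_i,1)$, $i\in[k]$, be independent, and let $S=\sum_iY_i$. The law of $\mathbf W=\mathbf Y/S$ is the Dirichlet distribution $\mathcal D_k(\boldsymbol\alpha)$.

Since $S\sim\mathcal G(\alpha_0,1)$ and $\alpha_0\ge ka$, Chebyshev's inequality gives
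$$\mathbb P\big(|S/\alpha_0-1|>u\big)\le\frac1{kau^2},\qquad u>0. \tag{3}$$
It is therefore enough to recover the unobserved total $S$. Multiplying $\mathbf W$ by the trial value $tS$ produces variables with laws $\mathcal G(\alpha_i,t)$. What is needed is a moment that separates $t=1$ from $t$ slightly above $1$, for all shapes in $I$ at once.

### 3.2 Estimators and Properties

The construction starts from a rational function whose modulus follows $e^{-\ell U}$. The next lemma is proved in the Appendix.

**Lemma 3.2.** For every $\ell\ge1$ there is a product $B$ of at most $C\ell$ factors $q_t$, $t\in I$, such that:

(i) $B\le0$ on $I$ and $B>0$ on $(b,\infty)$;

(ii) $|B|\le Ce^{-\ell U}$ on $\overline{\mathbb H}$;

(iii) $B(x)+e^{-\ell}B(x+1)\ge c\,e^{-\ell U(x)}$ for $b<x\le b+1$.

Let $M=\lceil\sqrt\ell\,\rceil$ and $R=c_0M$, with a small constant $c_0$ chosen below, and set
$$F(z)=R^{z-a/2}\,B(z)\,z^{-2}\,(1+z/M)^{-M}.$$
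The poles of $F$ lie in $(-\infty,0]$. Partial fractions and the formula
$$\frac{R^z}{(z+s)^{j+1}}=\frac1{j!}\int_0^R(x/R)^s\log^j(R/x)\,x^{z-1}dx$$
show that $F(z)=\int_0^\infty p(x)x^{z-1}dx$ for $\operatorname{Re}z>0$. Here $p$ is a real linear combination of $O(\ell)$ functions $x^s\log^jx\;\mathbb I_{\{x\le R\}}$ with $s\ge0$. Since $F(z)=O(|z|^{-3})$ on vertical lines, Mellin inversion shows that $p\in C^1(0,\infty)$ and that $xp'(x)$ has Mellin transform $-zF(z)$. The moment function is
$$h_\ell(x)=e^xp(x).$$

**Proposition 3.3.** There are constants $c_0,c_1,C_1>0$ such that the following hold for all large $\ell$, all $\alpha\in I$ and $Y\sim\mathcal G(\alpha,t)$.

(i) $\mathbb E\big[h_\ell(Y)^2+(Yh_\ell'(Y))^2\big]\le C$ for $t\ge1$.

(ii) $\mathbb E\,h_\ell(Y)\le0$ for $t=1$.

(iii) $\mathbb E\,h_\ell(Y)\ge3c_1\sigma_\ell$ for $1+C_1\delta_\ell\le t\le4b/a$.

*Proof.* (i) The density of $Y$ is at most $Cx^{\alpha-1}$, and $(1+x^2)x^{\alpha-a}\le Ce^x$. The expectation is thus at most a constant times
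$$\int_0^\infty\big[p^2+(xp')^2\big]x^{a-1}e^{3x}dx=\sum_{j\ge0}\frac{3^j}{j!}\,\frac1{2\pi}\int_{\mathbb R}(1+|z_j|^2)\,|F(z_j)|^2dy,$$
where $z_j=(a+j)/2+iy$. The equality follows by expanding $e^{3x}$ and applying Plancherel's theorem to each term.

Put $u_j=(j^2+y^2)/M^2$. Then $|1+z_j/M|^2\ge1+u_j/4$ and $(1+|z_j|^2)/|z_j|^4\le C/(1+y^2)$. For $j\ge1$, Lemmas 3.2(ii) and 2.2(iv) give $|B(z_j)|^2\le Ce^{-c_2j/u_j}$, with $c_2$ independent of $c_0$. The term $j=0$ is bounded, so it suffices to bound
$$\sum_{j\ge1}\frac{(3R)^j}{j!}\,e^{-c_2j/u_j}\,(1+u_j/4)^{-M}$$
uniformly in $y$. Take $c_0=\min\{(\log2)/3,\ c_2/48\}$. The terms with $u_j\ge4$ add up to at most $e^{3R}2^{-M}\le1$. If $u_j<4$, then
$$(1+u_j/4)^{-M}\le e^{-Mu_j/8}\le j!\Big(\frac8{Mu_j}\Big)^j,\qquad e^{-c_2/u_j}\le\frac{u_j}{c_2},$$
so the $j$th term is at most $(24c_0/c_2)^j\le2^{-j}$.

(ii) With $\eta=1-1/t$, expanding $e^{\eta x}$ on the support of $p$ gives
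$$\mathbb E\,h_\ell(Y)=\frac{t^{-\alpha}}{\Gamma(\alpha)}\sum_{j\ge0}\frac{\eta^j}{j!}F(\alpha+j). \tag{4}$$
For $t=1$ this equals $F(\alpha)/\Gamma(\alpha)\le0$.

(iii) Let $J=J(\alpha)$, $v=\eta Re^\ell$ and $A=R^{\alpha-a/2}e^{-\ell U(\alpha)}$. In the stated range of $t$ we have $v\ge c_0C_1a/(4b)$, so we may assume $v\ge1$. By (1), $U(\alpha+j)=U(\alpha)-j$ for $j\le J$. The factor $x^{-2}(1+x/M)^{-M}$ lies between two positive constants on $[a,b+2]$.

By Lemma 3.2(ii), the terms of the series in (4) with $j<J$ have total absolute value at most $CAv^{J-1}$. The terms with $j\ge J$ are positive. Since $\eta R\ge e^{-\ell}$, Lemma 3.2(iii) shows that the first two of them add up to at least
$$cR^{\alpha-a/2}(\eta R)^J\big[B(\alpha+J)+e^{-\ell}B(\alpha+J+1)\big]\ge cAv^J.$$
For $C_1$ large enough, the series is therefore at least $A$. For large $\ell$ we have $R\ge1$, so $A\ge R^{a/2}e^{-\kappa\ell}\ge c\sigma_\ell$. The prefactor in (4) is bounded below, and the result follows. ∎

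**Theorem 3.4.** Let $\mathbf W\sim\mathcal D_k(\boldsymbol\alpha)$ with $\boldsymbol\alpha\in I^k$. Let $\ell$ be the largest solution of $\sigma_\ell=\lambda/\sqrt k$, where $\lambda=\lambda(a,b,\gamma)$ is sufficiently large, and define
$$\hat\alpha_0=\max\Big\{s\in[ka/2,\,2kb]:\ \frac1k\sum_{i=1}^kh_\ell(sW_i)\le c_1\sigma_\ell\Big\},$$
with $\hat\alpha_0=ka$ if the set is empty. For all large $k$, this estimator has accuracy $Cr_k$.

*Proof.* Write $\mathbf W=\mathbf Y/S$, put $t_1=4b/a$, and let
$$G(t)=\frac1k\sum_{i=1}^k\big[h_\ell(tY_i)-\mathbb E\,h_\ell(tY_i)\big].$$
By Fubini's theorem, $G(t)=G(1)+\int_1^tG_1(u)\,du$, where $G_1(u)$ is the centered average of the variables $Y_ih_\ell'(uY_i)$. Independence and Proposition 3.3(i) give
$$\mathbb E\sup_{1\le t\le t_1}|G(t)|\le\mathbb E|G(1)|+\int_1^{t_1}\mathbb E|G_1(u)|\,du\le\frac C{\sqrt k}.$$
By Markov's inequality and (3), for large $\lambda$ and $k$ there is an event of probability at least $1-\gamma$ on which
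$$\sup_{1\le t\le t_1}|G(t)|\le c_1\sigma_\ell,\qquad|S/\alpha_0-1|\le\frac C{\sqrt k}\le\frac12 .$$

On this event, $S\in[ka/2,2kb]$. Every $s$ in that interval satisfies $sW_i=tY_i$ with $t=s/S\le t_1$. By Proposition 3.3(ii), the value $s=S$ satisfies the defining inequality. By Proposition 3.3(iii), the average is at least $2c_1\sigma_\ell$ whenever $s\ge S(1+C_1\delta_\ell)$. Hence
$$S\le\hat\alpha_0\le S(1+C_1\delta_\ell), \tag{5}$$
and (2) gives $|\log(\hat\alpha_0/\alpha_0)|\le C_1\delta_\ell+Ck^{-1/2}\le Cr_k$. ∎

## 4 Multivariate Gamma Distribution

### 4.1 Distribution Overview

**Definition 4.1.** Let $Z_i\sim\mathcal G(\alpha_i,\beta)$, $i\in[k]$, be independent. The law of the vector $\mathbf X$ of partial sums $X_i=Z_1+\dots+Z_i$ is $\mathcal{MG}_k(\boldsymbol\alpha,\beta)$.

Observing $\mathbf X$ is equivalent to observing $\mathbf Z$. The vector $\mathbf W=\mathbf Z/X_k$ has the representation of Definition 3.1, with $\mathbf Y=\mathbf Z/\beta$ and $S=X_k/\beta$. Every estimator $\hat\alpha_0(\mathbf W)$ thus yields a Dirichlet-based estimator
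$$\hat\beta=X_k/\hat\alpha_0(\mathbf W). \tag{6}$$
This is the construction of Oikonomidis and Trevezas (2023), applied to an arbitrary estimator of the concentration. It carries upper bounds from the Dirichlet to the Multivariate Gamma family, and lower bounds in the opposite direction.

### 4.2 Estimators and Properties

**Corollary 4.2.** With $\hat\alpha_0$ from Theorem 3.4, the estimator (6) has accuracy $Cr_k$ for all large $k$.

*Proof.* Since $\hat\beta/\beta=S/\hat\alpha_0$, this follows from (5) and (2). ∎

The lower bound comes from two mixtures that have different scales and nearly equal densities. The Hellinger distance $H$ is the $L^2$ distance between the square roots of two densities.

**Proposition 4.3.** There is a constant $c_3>0$ with the following property. For all large $\ell$ and $\delta=c_3\delta_\ell$, there are a finite mixture $Q_0$ of the laws $\mathcal G(\alpha,1)$, $\alpha\in I$, and a finite mixture $Q_1$ of the laws $\mathcal G(\alpha,(1-\delta)^{-1})$, $\alpha\in I$, such that $H(Q_0,Q_1)\le C\sigma_\ell$.

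*Proof.* **Step 1: duality.** Let $\mu(dx)=x^{a-1}e^{-x}dx$. In the real space $L^2(\mu)$, consider the convex cone generated by the functions $x^{\alpha-a}e^{\delta x}$ and $-x^{\alpha-a}$, $\alpha\in I$. Let $d$ be the distance from the constant function $1$ to this cone. We claim that $d\le C\sigma_\ell$.

Assume $d>0$. Projection onto the closure of the cone gives a unit vector $f$ with $\langle f,1\rangle=d$ and $\langle f,g\rangle\le0$ for every $g$ in the cone. The function
$$\Phi(z)=\int_0^\infty f(x)\,x^{z-1}e^{-x}dx$$
is analytic in $\mathbb H$, and $\Phi(a)=d$. The two families of generators give $\Phi(\alpha)\ge0$ and $\sum_{j\ge0}\delta^j\Phi(\alpha+j)/j!\le0$. Therefore
$$|\Phi(\alpha)|\le\sum_{j\ge1}\frac{\delta^j}{j!}|\Phi(\alpha+j)|,\qquad\alpha\in I. \tag{7}$$
The Cauchy–Schwarz inequality gives
$$|\Phi(z)|\le\Gamma(2\xi)^{1/2},\qquad\sum_{j\ge0}\frac{|\Phi(\alpha+j)|}{4^jj!}\le\int|f|\,x^{\alpha-a}e^{x/4}d\mu\le C. \tag{8}$$
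For $0<\xi\le1/2$, Plancherel's theorem gives
$$\frac1{2\pi}\int_{\mathbb R}|\Phi(a/2+\xi+iy)|^2dy=\int f^2x^{2\xi}e^{-x}d\mu\le1. \tag{9}$$

**Step 2: a maximum principle.** Let $V$ be the Poisson integral, in the half-plane $\xi>1/\ell$, of the bounded continuous function $\log^+|\Phi|$ on the line $\xi=1/\ell$. Then $V\ge0$. For $\ell\ge4/a$, the Poisson kernel at points of $[a,\infty)$ is at most $4/(\pi a)$. Since $\log^+u\le u^2$, (9) gives $V\le8/a$ on $[a,\infty)$.

On the strip $1/\ell\le\xi\le\sqrt\ell$, whose interior contains $I$ for large $\ell$, define
$$\Psi(z)=|\Phi(z)|\,L^{-\xi}\,e^{\ell U(z)-V(z)},\qquad L=C_2\sqrt\ell .$$
This function is bounded and continuous, and $\log\Psi$ is subharmonic off $I$. On the left edge of the strip, Lemma 2.2(iv) gives $\Psi\le e^{2\kappa/a}$. On the right edge, the same lemma and (8) give
$$\Psi\le(2\sqrt\ell/L)^{\sqrt\ell}\,e^{C\sqrt\ell}\le1,$$
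once the constant $C_2$ is large enough. By the maximum principle for subharmonic functions bounded above, $\Psi^*=\sup\Psi$ satisfies
$$\Psi^*\le\max\big\{e^{2\kappa/a},\ \max_I\Psi\big\}. \tag{10}$$

We now bound $\Psi(\alpha)$, $\alpha\in I$, through (7). Since $U(\alpha)-U(\alpha+j)\le j$, the terms with $\alpha+j$ in the strip contribute at most
$$e^{8/a}\,\Psi^*\sum_{j\ge1}\frac{(\delta Le^\ell)^j}{j!}=e^{8/a}\big(e^{c_3C_2}-1\big)\Psi^*\le\frac{\Psi^*}2,$$
provided that $c_3$ is small enough. The remaining terms have $j>\sqrt\ell-b$. By (8), they contribute at most $Ce^{\kappa\ell}(4\delta)^{\sqrt\ell-b}$, which is below $1$ for large $\ell$.

Thus $\max_I\Psi\le\Psi^*/2+1$, and (10) gives $\Psi^*\le C$. Evaluating at $z=a$ proves the claim:
$$d=\Phi(a)\le CL^{a/2}e^{-\kappa\ell}\le C\sigma_\ell .$$

**Step 3: the mixtures.** By the claim, there are finite nonnegative combinations $g_0$ of the functions $x^{\alpha-a}$ and $g_1$ of the functions $x^{\alpha-a}e^{\delta x}$ such that $\|1+g_0-g_1\|\le C\sigma_\ell$. Put $f_0=\sqrt{1+g_0}$ and $f_1=\sqrt{g_1}$. Since $f_0+f_1\ge1$, we have $\|f_0-f_1\|\le C\sigma_\ell$. Moreover, $\|f_0\|^2\ge\Gamma(a)$, so $f_1\ne0$ for large $\ell$.

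The probability measures $Q_j=f_j^2\mu/\|f_j\|^2$ are mixtures of the required form, and
$$H(Q_0,Q_1)=\Big\|\frac{f_0}{\|f_0\|}-\frac{f_1}{\|f_1\|}\Big\|\le\frac{2\|f_0-f_1\|}{\|f_0\|}\le C\sigma_\ell .\qquad∎$$

**Theorem 4.4.** Let $0<a<b<\infty$ and $\gamma\in(0,1/2)$, and let $\kappa$ be as in Lemma 2.2. For one observation with shapes in $[a,b]$, as $k\to\infty$,
$$\varepsilon_k^{D}\ \asymp\ \varepsilon_k^{MG}\ \asymp\ k^{-\frac1{2\kappa}}(\log k)^{-\frac12-\frac a{4\kappa}},$$
with constants depending only on $a$, $b$ and $\gamma$.

*Proof.* The upper bounds are Theorem 3.4 and Corollary 4.2.

For the lower bound, apply Proposition 4.3 with $\sigma_\ell=\lambda/\sqrt k$, where $\lambda$ is so small that
$$\mathrm{TV}\big(Q_0^{\otimes k},Q_1^{\otimes k}\big)\le\sqrt k\,H(Q_0,Q_1)\le C\lambda<1-2\gamma .$$
Let $\beta_0=1$ and $\beta_1=(1-\delta)^{-1}$. If $\beta=\beta_j$ and the shapes are drawn independently from the mixing distribution of $Q_j$, then $\boldsymbol\alpha\in I^k$ and $\mathbf Z\sim Q_j^{\otimes k}$.

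Suppose that some $\hat\beta$ has accuracy $\varepsilon<\delta/2$. Since $\log(\beta_1/\beta_0)\ge\delta$, the event $\{|\log\hat\beta|\le\varepsilon\}$ has probability at least $1-\gamma$ under $Q_0^{\otimes k}$ and at most $\gamma$ under $Q_1^{\otimes k}$. This contradicts the total variation bound. By (2), $\varepsilon_k^{MG}\ge\delta/2\ge cr_k$.

Finally, suppose that $\hat\alpha_0$ has accuracy $\varepsilon$, and fix $\gamma'\in(\gamma,1/2)$. By (3), the estimator (6) has accuracy $\varepsilon+Ck^{-1/2}$ at error probability $\gamma'$. The bound just proved gives $\varepsilon+Ck^{-1/2}\ge cr_k$. Since $k^{-1/2}=o(r_k)$, it follows that $\varepsilon_k^D\ge cr_k$. ∎

The moment function $h_\ell$ changes with $k$. The next result shows that a fixed choice of coordinate averages does not suffice.

**Proposition 4.5.** Let $h:(0,\infty)\to\mathbb R^m$ be integrable under every $\mathcal G(\alpha,\beta)$ with $\alpha\in I$ and $\beta>0$, and let $g:\mathbb R^m\to\mathbb R$ be continuous. Then there are a scale $\beta$ and a sequence of shapes in $I$ for which $g\big(k^{-1}\sum_{i\le k}h(Z_i)\big)$ does not converge to $\beta$ in probability.

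*Proof.* After removing redundant coordinates, assume that no nontrivial linear combination of the coordinates of $h$ is constant almost everywhere. Let $e_h(\alpha,\beta)$ be the mean of $h$ under $\mathcal G(\alpha,\beta)$. By analyticity and uniqueness of the Mellin transform, no nontrivial linear combination of the coordinates of $e_h(\cdot,1)$ is constant on $I$. Hence there are $m+1$ shapes whose means at $\beta=1$ are the vertices of a nondegenerate simplex.

By continuity, the barycenter of this simplex also lies in the corresponding simplex at some $\beta'\ne1$. For each of the two scales, choose a sequence of these shapes whose limiting frequencies are the barycentric coordinates of that point. By the law of large numbers, the estimator has the same limit under both scales. ∎

### 4.3 Rate Comparison

For $N\ge2$ observations, the bias-corrected SAME of $\beta$ in Oikonomidis and Trevezas (2023) is the average of $k$ independent U-statistics with kernel $\frac12(z-z')(\log z-\log z')$. Each has mean $\beta$ and, for shapes in $I$, variance at most $C\beta^2/N$. Its accuracy is therefore $O((Nk)^{-1/2})$, the same order as when the shapes are known.

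The second observation thus changes the exponent from $1/(2\kappa)$ to $1/2$. The simulations of that study use shapes in $[0.2,5]$. For this interval, Proposition 2.3 gives $7.5<\kappa<9.3$, so the optimal exponent for one observation lies between $1/19$ and $1/15$.

**Remark 1.** The upper bound on the shapes cannot be dropped. For every $\delta\in(0,1)$, expanding $e^{\delta x}$ in the density gives the classical representation of $\mathcal G(a,(1-\delta)^{-1})$ as a mixture of the laws $\mathcal G(a+j,1)$, $j\ge0$. For shapes in $[a,\infty)$, the proof of Theorem 4.4 then applies with $Q_0=Q_1$ and shows that no estimator of $\beta$ has finite accuracy.

## 5 Conclusions

This study determined how far the pooling of coordinates can replace replication in the Dirichlet and Multivariate Gamma families. When the shapes lie in a known interval $[a,b]$, one observation suffices to estimate the concentration or the scale at a polynomial rate, and Theorem 4.4 gives that rate including its logarithmic factor. A Dirichlet-based estimator attains it, so normalizing the increments costs at most a constant factor.

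The results are asymptotic, and the constants were not optimized. The estimator also depends on $a$ and $b$. Whether the rate can be attained without knowing the interval, and whether $\kappa$ has a closed form, remain open.

## A Appendix

### A.1 Proof of Lemma 2.2

**Existence and uniqueness.** For $f\in C(I)$, let $\mathcal Hf$ solve the Dirichlet problem in $\Omega$ with boundary values $f$ on $I$ and $0$ on $\partial\mathbb H\cup\{\infty\}$. Every boundary point is regular, so $\mathcal Hf$ is continuous on $\overline{\mathbb H}\cup\{\infty\}$. Define $\mathcal Tf(x)=\mathcal Hf(x+1)$ for $x\in I$. This is a positive operator on $C(I)$ with $\mathcal T1\le1$.

Since $\mathcal Tf(x)=f(x+1)$ whenever $x+1\in I$, we have
$$\mathcal T^{J(a)}1(x)\le\mathcal T^{J(x)}1(x)=\mathcal H1(x+J(x))<1,\qquad x\in I.$$
By compactness, $\|\mathcal T^{J(a)}\|<1$. Hence the equation $f=1+\mathcal Tf$ has the unique solution $f=\sum_{j\ge0}\mathcal T^j1$, and $U=\mathcal Hf$.

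By the Brownian representation of harmonic measure and the strong Markov property, $\mathcal T^j1(a)$ is the probability that the motion described in the abstract makes more than $j$ jumps. Thus $\kappa$ is its expected number of jumps.

**Properties (i) and (ii).** The function $U$ is the uniform limit of the sequence $U_0=0$, $U_{j+1}=\mathcal H[1+U_j(\cdot+1)]$. Suppose that $U_j$ is nonnegative and superharmonic in $\mathbb H$. Then so is $1+U_j(\cdot+1)$. By the minimum principle it dominates $U_{j+1}$, with equality on $I$. Hence $U_{j+1}$ has the super-mean value property on $I$ and is superharmonic in $\mathbb H$. In the limit, $U$ is superharmonic and $D\ge0$.

The greatest harmonic minorant of $U$ vanishes on the boundary of $\mathbb H$ and at infinity, so it is zero. The Riesz decomposition then gives the representation in (i), with a finite measure $\rho$ carried by $I$. It has no atoms because $U$ is bounded.

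The function $D$ is nonnegative and superharmonic in the connected set $\Omega$, and it tends to $1$ at infinity. Thus $D>0$ on $\Omega$. If some $x\in I$ were outside the support of $\rho$, then $D$ would be superharmonic near $x$. As $D(x)=0$, it would vanish near $x$, a contradiction. So $\rho$ has support $I$.

Finally, $D$ is positive and harmonic in $\mathbb H\cap\{y>0\}$. Harnack's inequality in the disc with center $x+ia/2$ and radius $a/2$ gives $D(x+iy)\ge cy$ for $x\in I$ and $0<y\le a/2$. Compactness covers the range $a/2\le y\le1$.

**Property (iii).** By (i), $U$ is positive and decreases on $[b,\infty)$. By (1) and continuity, it decreases on $[a,\infty)$. Its maximum is attained on $I$, hence at $a$. Moreover, $\kappa=J(a)+U(a+J(a))>J(a)$.

**Property (iv).** The bound $U\le2\kappa\xi/a$ holds on $I$ and on $\partial\mathbb H$, hence everywhere by the maximum principle. For $t\in I$, we have $|z+t-a|^2-|z-t|^2=4\xi(t-a/2)$, and therefore
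$$\frac{2\xi(t-a/2)}{|z+t-a|^2}\le-\log|q_t(z)|\le\frac{2\xi(t-a/2)}{|z-t|^2}.$$
Integrating against $\rho$ gives the lower bound, and gives $U\le C/\xi$ for $\xi\ge2b$. For $\xi<2b$, the latter bound follows from $U\le\kappa$. ∎

### A.2 Proof of Proposition 2.3

For $s>a$, take the principal square root
$$\phi(\zeta)=\bigg(\frac{\zeta^2-(s-a/2)^2}{\zeta^2-a^2/4}\bigg)^{1/2}$$
in the open first quadrant, where it has positive real and imaginary parts. Its boundary values are purely imaginary on $(a/2,s-a/2)$ and real on the two axes outside the closure of that interval. At infinity, $\phi(\zeta)=1+O(\zeta^{-2})$. Define
$$u_s(z)=\operatorname{Re}\int_0^{z-a/2}(\phi(\zeta)-1)\,d\zeta$$
for $y\ge0$, and extend it evenly in $y$.

The function $u_s$ is continuous, harmonic in $\mathbb H\setminus[a,s]$, and zero on $\partial\mathbb H\cup\{\infty\}$. Along the real axis, $u_s'=-1$ on $(a,s)$ and $u_s'\ge-1$ on $(s,\infty)$. On $(a,s)$, its upward derivative is $-\operatorname{Im}\phi<0$. Since the two endpoints are removable, $u_s$ is superharmonic in $\mathbb H$. The substitution $\zeta=(a/2)\sin\theta$ gives $u_s(a)=K(a,s)$.

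Let $v$ be either $u_b-U$ or $U-u_{b+1}$. In both cases, $v$ is subharmonic in $\Omega$, vanishes on $\partial\mathbb H\cup\{\infty\}$, and satisfies $v(x)\le v(x+1)$ on $I$. A positive maximum of $v$ would be attained at some $x\in I$, and hence also at $x+J(x)\in\Omega$. This contradicts the strong maximum principle. Thus $u_b\le U\le u_{b+1}$, and evaluating at $a$ gives the first claim.

The second claim follows by bounding the integrand of $K(a,s)$ between $\sqrt{s(s-a)}$ and $\sqrt{s(s-a)}+(a/2)\cos\theta$. ∎

### A.3 Proof of Lemma 3.2

**Step 1: the zeros.** By Lemma 2.2(i), $n(t)=\ell\rho([t,b])$ is continuous and strictly decreasing on $I$. For $1\le j\le n(a)/2$, let $t_j$ solve $n(t_j)=2j$. Define
$$B_0=q_b\prod_jq_{t_j}^2,\qquad B=B_0\prod_{s\in\mathcal A}q_s^6,\qquad\mathcal A=\{a\}\cup\big(I\cap\{b-1,b-2,\dots\}\big).$$
Property (i) and the bound on the number of factors are immediate.

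Let $\nu$ count the zeros of $B_0$ with multiplicity. Then $n_0(t):=\nu([t,b])=1+2\lfloor n(t)/2\rfloor$, so $|n_0-n|\le1$ on $I$. For real $f\in C^1(I)$, integration by parts gives
$$\Big|\int f\,d(\nu-\ell\rho)\Big|\le|f(a)|+\int_I|f'| . \tag{11}$$
On $\mathbb H\setminus(a/2,b]$, use principal logarithms to define
$$E(z)=\exp\Big(\ell\int\log q_t(z)\,\rho(dt)\Big),\qquad\Lambda_0(z)=\int\log q_t(z)\,(\nu-\ell\rho)(dt).$$
Then $|E|=e^{-\ell U}$ and $B_0=Ee^{\Lambda_0}$.

For $y>0$, the map $t\mapsto\arg q_t(z)$ is increasing with values in $(0,\pi)$. The map $t\mapsto\log|z-t|$ has at most two monotone pieces. Hence (11) gives
$$|\operatorname{Im}\Lambda_0(z)|\le\pi,\qquad|\operatorname{Re}\Lambda_0(z)|\le3\log^+\frac1{\operatorname{dist}(z,I)}+C \tag{12}$$
for $z\notin I$ with $y\ge0$, $\operatorname{Re}z\ge a$ and $|z|\le b+3$.

**Step 2: a local comparison.** Fix $x_0\in I\setminus\mathcal A$, and let $r=\operatorname{dist}(x_0,\mathcal A)\in(0,1]$ and $J=J(x_0)$. On the half-disc $\{|z-x_0|<r,\ y>0\}$, define
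$$w(z)=e^{-\ell J}\,\frac{E(z+J)}{E(z)},\qquad\Lambda=\Lambda_0-2\log(1-w).$$
By Lemma 2.2(ii),
$$|w(z)|=\exp\Big(-\ell\sum_{j=0}^{J-1}D(z+j)\Big)\le e^{-\ell D(z)}<1 .$$
Thus $\Lambda$ is analytic and $|\operatorname{Im}\Lambda|\le2\pi$.

We claim that $\operatorname{Im}\Lambda$ tends to zero at every point $t$ of the open diameter that is not a zero of $B_0$. If $t>b$, then $\Lambda_0(t)$ is real and $0<w(t)<1$, so the claim holds. If $t\in I$, the choice of $r$ ensures that $J(t)=J$. Then $E(t+J)>0$, and $|w(t)|=1$ by (1). The argument of $E$ tends to $\pi n(t)$, so $w(t)=e^{-i\pi n(t)}$. Since $\arg(1-e^{-i\theta})=(\pi-\theta)/2$ for $0<\theta<2\pi$, the boundary values satisfy
$$2\arg(1-w(t))=\pi\big(1+2\lfloor n(t)/2\rfloor-n(t)\big)=\pi\big(n_0(t)-n(t)\big)=\operatorname{Im}\Lambda_0(t).$$
This proves the claim.

By odd reflection, and removal of finitely many bounded singularities, $\operatorname{Im}\Lambda$ extends to a harmonic function on the full disc, bounded by $2\pi$. The interior gradient estimate gives $|\Lambda'|\le C/r$ for $|z-x_0|\le r/2$.

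At the point $x_0+ir/2$, Lemma 2.2(ii) and $\ell\ge1$ give $cr\le|1-w|\le2$. Together with (12), this gives $|\operatorname{Re}\Lambda|\le5\log(1/r)+C$ at that point. By the gradient estimate, the same bound holds, with a larger $C$, throughout the half-disc of radius $r/2$. Passing to its diameter by continuity, we obtain
$$c\,r^5\,|1-w(x)|^2\ \le\ |B_0(x)|\,e^{\ell U(x)}\ \le\ C\,r^{-5},\qquad|x-x_0|\le r/2 . \tag{13}$$

**Step 3: conclusion.** The point $s\in\mathcal A$ nearest to $x_0$ satisfies $|q_s(x_0)|\le r/a$. Hence (13) gives $|B(x_0)|\le Ce^{-\ell U(x_0)}$, while $B=0$ on $\mathcal A$. The function $\log|B|+\ell U$ is subharmonic in $\Omega$ and vanishes on $\partial\mathbb H\cup\{\infty\}$, so the maximum principle proves (ii).

For (iii), take $x_0=b$, so that $J=1$ and $r=\min\{1,b-a\}$. On $[b,b+2]$, the ratio $B/B_0$ is bounded below by a positive constant. By (12), $B\ge cE$ on $[b+r/2,b+2]$, which proves (iii) for $x\ge b+r/2$. For $b<x<b+r/2$, combine this bound at $x+1$ with (13) and the identity $e^{-\ell}E(x+1)=w(x)E(x)$:
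$$B(x)+e^{-\ell}B(x+1)\ \ge\ cE(x)\big[(1-w(x))^2+w(x)\big]\ \ge\ \tfrac34\,c\,e^{-\ell U(x)} .\qquad∎$$
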